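\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Clipped Methods for Generalized Smooth Stochastic Variational Inequalities: A Short Proof of Almost Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vankov, Nedi\'c and Sankar showed that the clipped stochastic projection and Korpelevich methods converge almost surely for $\alpha$-symmetric, $p$-quasi sharp variational inequalities with noise of bounded variance. We give one short proof for both methods, under the same hypotheses, for all $\alpha\in(0,1]$ and $p>0$. Clipping makes the extrapolation so short that it can be absorbed into the second-order error of an ordinary projection step. As a result, the proof needs no extragradient inequality, no cases in $\alpha$, and no lemma on the divergence of the random stepsizes. The only limit theorem it uses is the convergence of nonnegative supermartingales. The same estimates show that the mean-square rates stated in that work fail for $2\le p\le3$, and they give a corrected rate for the averaged iterates.
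\end{abstract}

\section{Introduction}

Let $U\subseteq\R^m$ be closed and convex, and let an operator $F(u)=\E[\Phi(u,\xi)]$ be accessible only through samples $\Phi(u,\xi)$. The stochastic variational inequality (SVI) problem asks for a point of the set
\[
U^*=\{u^*\in U\mid \langle F(u^*),u-u^*\rangle\ge0\ \text{ for all }u\in U\}.
\]
It covers the first-order conditions of stochastic minimization, min-max problems and games. The classical theory takes $F$ to be Lipschitz continuous. Experiments with neural networks led \citet{zhang} to let the local Lipschitz constant grow with $\|F\|$, and \citet{chen} developed this idea into the $\alpha$-symmetric condition. Such operators may grow exponentially, so the stepsizes are clipped.

The main theorem of \citet{vns}, stated there as Theorems~3.2 and~4.2, is that two clipped methods converge almost surely (\emph{a.s.}) to a solution when $F$ is $\alpha$-symmetric and $p$-quasi sharp. Our purpose is to prove this theorem more simply.

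\subsection{Related work}

\paragraph{Generalized Smooth VIs.}
The deterministic problem was studied by \citet{vns24}. The only proof of the stochastic theorem that we know is that of \citet{vns}, which treats the two methods separately. For the Korpelevich method, it derives the extragradient inequality and absorbs the operator difference appearing there into a negative quadratic term. This step relies on a characterization of $\alpha$-symmetry by \citet{chen}, with different formulas for $\alpha<1$ and $\alpha=1$. For each method, an auxiliary martingale is then built to show that the stepsizes have infinite sum. The recent analysis of different, adaptive stepsizes by \citet{chu} also goes through the extragradient inequality and the two cases in $\alpha$.

\paragraph{Clipped Stochastic Methods.}
Scaling one sample by the norm of an independent one goes back to \citet{andradottir}. \citet[Theorem~1]{mai} prove \emph{a.s.} convergence of clipped SGD with growing batches for convex minimization by bounding the \emph{conditional mean} of the clipping factor from below. We borrow this device.\footnote{To our recollection, an early preprint of \citet{vns} also worked with conditional means of the stepsizes. We could not confirm this. Comparisons and statement numbers refer to the 2025 version.}

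\paragraph{Stochastic Approximation.}
The view of extragradient as a perturbed Robbins--Monro scheme is known for Lipschitz operators; see \citet{hmc}. Our supermartingale is that of \citet{rs}. The passage to a random limit through a countable dense set of solutions is also standard \citep{cp,hsieh}. What we add is that, with clipping, the perturbation is controlled globally by a crude comparison of the \emph{sizes} of $F$ at nearby points. No stability of the iterates has to be established first.

\paragraph{Contributions.}
Table~\ref{tab} compares the two proofs.
\begin{itemize}
\item We prove the \emph{a.s.} convergence theorem at full strength, for both methods at once (Theorem~\ref{thm-as}). The complete argument is in Appendices~\ref{app-growth}, \ref{app-step} and~\ref{app-as}.
\item We explain why the rate statements of \citet[Theorems~3.4 and~4.4]{vns} are not reproved: as stated, they fail on a one-dimensional example (Proposition~\ref{prop-counter}). For averaged iterates, we recover the stated order in mean square when $p\ge4$, and for the squared mean distance when $p\ge2$ (Theorem~\ref{thm-rate}). Neither result is used to prove Theorem~\ref{thm-as}.
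\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \citet{vns} & This paper\\
\hline
Smoothness & Imported Proposition 2.2, two cases & Lemma~\ref{lem-growth}, proved here, one case\\
Extrapolation & Extragradient inequality (Lemma C.1) & Cauchy--Schwarz inequality\\
Descent relation & Lemmas 3.1 and 4.1 & Lemma~\ref{lem-step}\\
Random stepsizes & Auxiliary martingales (Lemmas B.1, C.2) & Jensen's inequality\\
Limit theorems & Robbins--Siegmund, $L^2$ martingales & Nonnegative supermartingales\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of almost sure convergence.}
\label{tab}
\end{table}

Section~\ref{sec-prelim} gives the assumptions and the methods, Section~\ref{sec-main} states the results, and Section~\ref{sec-concl} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec-prelim}

We use the Euclidean norm and write $P_U$ for the projection onto $U$, which is nonexpansive. The following four assumptions are those of \citet{vns}.

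\begin{assumption}\label{as-alpha}
The operator $F:U\to\R^m$ is $\alpha$-symmetric: there are $\alpha\in(0,1]$ and $L_0,L_1\ge0$ with
\[
\|F(u)-F(v)\|\le\Big(L_0+L_1\max_{\theta\in(0,1)}\|F(\theta u+(1-\theta)v)\|^\alpha\Big)\|u-v\|\qquad\text{for all }u,v\in U.
\]
\end{assumption}
As usual, the maximum is understood as a finite supremum.

\begin{assumption}\label{as-set}
The set $U$ is closed and convex, and $U^*$ is closed and nonempty.
\end{assumption}

\begin{assumption}\label{as-sharp}
The operator $F$ is $p$-quasi sharp: there are $p>0$ and $\mu>0$ with
\[
\langle F(u),u-z\rangle\ge\mu\dist^p(u,U^*)\qquad\text{for all }u\in U,\ z\in U^*.
\]
\end{assumption}

\begin{assumption}\label{as-noise}
For every $u\in U$, $\E[\Phi(u,\xi)]=F(u)$ and $\E[\|\Phi(u,\xi)-F(u)\|^2]\le\sigma^2$.
\end{assumption}

Put $G(u)=1+\|F(u)\|$ and $L=L_0+L_1$. Smoothness enters the convergence proof only through the next lemma. Bounds of this kind are familiar \citep{zhang,chen}, and Appendix~\ref{app-growth} proves this one directly.

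\begin{lemma}\label{lem-growth}
Let $U$ be convex and let Assumption~\ref{as-alpha} hold. Then
\[
G(u)\le2^{1+2L\|u-v\|}\,G(v)\qquad\text{for all }u,v\in U.
\]
In particular, $G$ is bounded on bounded subsets of $U$.
\end{lemma}

We now write the two methods as one recursion. Fix $h_0\in U$ and numbers $\beta_k>0$ with
\begin{equation}\label{eq-beta}
\sum_{k=0}^\infty\beta_k=\infty,\qquad\sum_{k=0}^\infty\beta_k^2<\infty.
\end{equation}
Iteration $k$ draws two fresh independent copies $\xi_k^1,\xi_k^2$ of $\xi$ and sets
\begin{equation}\label{eq-method}
N_k=\max\{1,\|\Phi(h_k,\xi_k^1)\|\},\qquad\gamma_k=\frac{\beta_k}{N_k},\qquad h_{k+1}=P_U\big(h_k-\gamma_k\Phi(u_k,\xi_k^2)\big),
\end{equation}
where
\[
u_k=\begin{cases}
h_k&\text{in the stochastic clipped projection method},\\
P_U\big(h_k-\gamma_k\Phi(h_k,\xi_k^1)\big)&\text{in the stochastic clipped Korpelevich method}.
\end{cases}
\]
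Let $\mathcal F_k$ be the sigma-algebra generated by the samples of iterations $0,\dots,k$, with $\mathcal F_{-1}$ trivial.\footnote{For a random square-integrable $h_0$ independent of the samples, include $h_0$ in every $\mathcal F_k$, $k\ge-1$. The proof of Theorem~\ref{thm-as} is unchanged.} We write $\E_k=\E[\,\cdot\mid\mathcal F_{k-1}]$ for the average over $\xi_k^1,\xi_k^2$ with the past fixed. In both methods,
\begin{equation}\label{eq-near}
u_k\in U,\qquad\|u_k-h_k\|\le\beta_k,\qquad u_k\text{ is determined by }\mathcal F_{k-1}\text{ and }\xi_k^1,
\end{equation}
because $P_U$ is nonexpansive and $\gamma_k\|\Phi(h_k,\xi_k^1)\|\le\beta_k$. The convergence proof uses nothing else about $u_k$.

\section{Stochastic Clipped Projection and Korpelevich Methods}\label{sec-main}

Denote the step before projection by $s_k=\gamma_k\Phi(u_k,\xi_k^2)$, and define the finite deterministic constants
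\[
C=2^{1+2L\sup_k\beta_k},\qquad M=C(2+\sigma)+\sigma,\qquad K=M^2+2M.
\]

\subsection{Almost sure convergence}

By Lemma~\ref{lem-growth}, a stepsize that clips the operator at $h_k$ also clips it at $u_k$, up to the factor $C$. Thus $s_k$ has size $\mathcal O(\beta_k)$. Replacing $h_k$ by $u_k$ in an inner product with $s_k$ then costs only $\mathcal O(\beta_k^2)$, which is summable. The next lemma, proved in Appendix~\ref{app-step}, makes this precise.

\begin{lemma}\label{lem-step}
Let Assumptions~\ref{as-alpha}--\ref{as-noise} and relations \eqref{eq-beta}--\eqref{eq-near} hold, and put $r_k=\E_k[\gamma_k\dist^p(u_k,U^*)]$. Then, for every $z\in U^*$ and $k\ge0$, almost surely,
\begin{align}
\E_k[\|s_k\|^2]&\le M^2\beta_k^2,\label{eq-size}\\
\E_k[\|h_{k+1}-z\|^2]&\le\|h_k-z\|^2-2\mu r_k+K\beta_k^2.\label{eq-descent}
\end{align}
\end{lemma}

The progress term $r_k$ is already averaged over the clipping sample. We therefore need a lower bound only on $\E_k[\gamma_k]$, and Jensen's inequality gives one. This leads to the main theorem.

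\begin{theorem}[\citealp{vns}, Theorems 3.2 and 4.2]\label{thm-as}
Let Assumptions~\ref{as-alpha}--\ref{as-noise} hold, with any $\alpha\in(0,1]$ and $p>0$, and let $\{\beta_k\}$ satisfy \eqref{eq-beta}. Then, for both the stochastic clipped projection method and the stochastic clipped Korpelevich method, $h_k$ and $u_k$ converge almost surely to a common random point $\bar u\in U^*$.
\end{theorem}

The proof is in Appendix~\ref{app-as}. It applies to any rule for choosing $u_k$ that satisfies \eqref{eq-near}.

\subsection{Convergence rate}

Let $B_k=\sum_{t=0}^k\beta_t$ and $\bar u_k=B_k^{-1}\sum_{t=0}^k\beta_tu_t$. For $\alpha\le1/2$, Theorems~3.4 and~4.4 of \citet{vns} assert bounds of the orders
\begin{align}
\E[\dist^2(h_{k+1},U^*)]&=\mathcal O(1/k)&&\text{for $p=2$ and a specified $\beta_k\asymp1/k$},\label{eq-claim1}\\
\E[\dist^2(\bar u_k,U^*)]&=\mathcal O(k^{-2(1-q)/p})&&\text{for $p\ge2$ and $\beta_k=b(k+1)^{-q}$},\label{eq-claim2}
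\end{align}
where $1/2<q<1$ and $b>0$ (with $b$ small for the Korpelevich method). The argument in their Appendix~B.4 conditions on an event where the operator and the noise are not large. It then replaces the conditional mean of $\dist^p$ by the unconditional mean. This step is not valid, since a rare large sample can send the iterate far away and clipping makes its return slow.

\begin{proposition}\label{prop-counter}
Let $2\le p\le3$, $U=\R$, $h_0=0$ and $\Phi(u,\xi)=|u|^{p-2}u+\xi$, where $\xi$ is symmetric and $\mathbb P(|\xi|>t)=(30t)^{-5/2}$ for $t\ge1/30$. Then Assumptions~\ref{as-alpha}--\ref{as-noise} hold with $\alpha=1/2$. For either method and any $\{\beta_k\}$ satisfying \eqref{eq-beta}, there is $c>0$ such that, for all large $k$,
\[
\E[\dist^2(h_{k+1},U^*)]\ge cB_k^{-1/2},\qquad\E[\dist^2(\bar u_k,U^*)]\ge cB_k^{-1/2}.
\]
Consequently, \eqref{eq-claim1} fails, and \eqref{eq-claim2} fails for every $p\in[2,3]$.
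\end{proposition}

The proof is in Appendix~\ref{app-counter}. A valid way to separate the stepsize from the distance is the Cauchy--Schwarz inequality, which gives the following result.

\begin{theorem}\label{thm-rate}
In the setting of Theorem~\ref{thm-as}, let $\alpha\le1/2$ and $p\ge2$. Let $z$ be a solution nearest to $h_0$, and put
\[
R=\|h_0-z\|^2+K\sum_{t=0}^\infty\beta_t^2,\qquad H=2G(z)+L^2R+\sigma,\qquad Q_k=\frac{RH}{2\mu B_k}.
\]
Then both methods satisfy $\E[\dist^{p/2}(\bar u_k,U^*)]\le Q_k^{1/2}$ for all $k\ge0$. In particular:

\textbf{Case $p\ge2$.} $\big(\E[\dist(\bar u_k,U^*)]\big)^2\le Q_k^{2/p}$.

\textbf{Case $p\ge4$.} $\E[\dist^2(\bar u_k,U^*)]\le Q_k^{2/p}$.
\end{theorem}

For $\beta_k=b(k+1)^{-q}$, the quantity $Q_k^{2/p}$ has the order in \eqref{eq-claim2}, with a different constant and no restriction on $b$. The proof is in Appendix~\ref{app-rate}.

\section{Conclusion}\label{sec-concl}

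Almost sure convergence of both clipped methods follows from one growth bound, one expansion of a square and one supermartingale. Under quasi sharpness, the proof uses only the length of the extrapolation and ignores its direction. The same estimates disprove the mean-square rate \eqref{eq-claim2} for $2\le p\le3$ and establish it for $p\ge4$. We make no claim about that rate for $3<p<4$.

\appendix

\section{Technical Lemmas}

We quote one textbook result.

\begin{lemma}[\citealp{durrett}, Theorem 4.2.12]\label{lem-doob}
A nonnegative supermartingale converges almost surely to a finite limit.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem-growth}}\label{app-growth}

\begin{proof}
Let $S\in[1,\infty)$ be the supremum of $G$ on the segment $[v,u]$. Applying Assumption~\ref{as-alpha} to $v$ and each point of this segment gives
\begin{equation}\label{eq-segment}
S\le G(v)+LS^\alpha\|u-v\|.
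\end{equation}
If $L\|u-v\|\le1/2$, the last term is at most $S/2$, so $G(u)\le S\le2G(v)$. In general, cut the segment into $1+\lfloor2L\|u-v\|\rfloor$ equal pieces and apply this bound to each.
\end{proof}

\section{Projection and Korpelevich Method Analysis}

Let $e_k^1=\Phi(h_k,\xi_k^1)-F(h_k)$ and $e_k^2=\Phi(u_k,\xi_k^2)-F(u_k)$. Since $\gamma_k$ and $u_k$ are fixed before $\xi_k^2$ is drawn, Assumption~\ref{as-noise} gives
\begin{equation}\label{eq-noise}
\E[s_k\mid\mathcal F_{k-1},\xi_k^1]=\gamma_kF(u_k),\qquad\E_k[\|e_k^i\|^2]\le\sigma^2\quad(i=1,2).
\end{equation}

\subsection{Proof of Lemma~\ref{lem-step}}\label{app-step}

\begin{proof}
By Lemma~\ref{lem-growth}, \eqref{eq-near} and the definition of $N_k$, we have $\|F(u_k)\|\le CG(h_k)\le C(2N_k+\|e_k^1\|)$. Since $N_k\ge1$, it follows that
\[
\|s_k\|\le\beta_k\big(2C+C\|e_k^1\|+\|e_k^2\|\big).
\]
The triangle inequality in $L^2$ now gives \eqref{eq-size}. In particular, all iterates are square integrable, because $\|h_{k+1}-h_k\|\le\|s_k\|$.

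Next, nonexpansiveness of $P_U$ and the bound $\|u_k-h_k\|\le\beta_k$ yield
\[
\|h_{k+1}-z\|^2\le\|h_k-z-s_k\|^2\le\|h_k-z\|^2-2\langle s_k,u_k-z\rangle+2\beta_k\|s_k\|+\|s_k\|^2.
\]
Apply $\E_k$. By \eqref{eq-size}, the last two terms contribute at most $K\beta_k^2$. By \eqref{eq-noise} and Assumption~\ref{as-sharp},
\[
\E_k[\langle s_k,u_k-z\rangle]=\E_k[\gamma_k\langle F(u_k),u_k-z\rangle]\ge\mu r_k,
\]
which proves \eqref{eq-descent}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-as}}\label{app-as}

\begin{proof}
For each $z\in U^*$, relation \eqref{eq-descent} says that
\begin{equation}\label{eq-super}
X_k=\|h_k-z\|^2+2\mu\sum_{t<k}r_t+K\sum_{t\ge k}\beta_t^2
\end{equation}
is a nonnegative supermartingale for the filtration $\{\mathcal F_{k-1}\}$. Fix a countable dense set $Z\subseteq U^*$. By Lemma~\ref{lem-doob}, almost surely $\sum_kr_k<\infty$ and $\|h_k-z\|$ converges for every $z\in Z$.

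We have $\dist(u_k,U^*)\ge\dist(h_k,U^*)-\beta_k$ and $\E_k[N_k]\le G(h_k)+\sigma$. Hence Jensen's inequality $\E_k[1/N_k]\ge1/\E_k[N_k]$ gives, almost surely for all $k$,
\begin{equation}\label{eq-jensen}
r_k\ge\frac{\beta_k}{G(h_k)+\sigma}\,\big(\dist(h_k,U^*)-\beta_k\big)_+^p,
\end{equation}
where $x_+=\max\{x,0\}$.

Fix an outcome for which all these statements hold. Then $\{h_k\}$ is bounded, and so is $\{G(h_k)\}$ by Lemma~\ref{lem-growth}. Since $\sum_kr_k<\infty$, $\sum_k\beta_k=\infty$ and $\beta_k\to0$, relation \eqref{eq-jensen} forces $\liminf_k\dist(h_k,U^*)=0$. As $U^*$ is closed, a subsequence of $\{h_k\}$ converges to some $\bar u\in U^*$. For $z\in Z$, the limit of $\|h_k-z\|$ must then equal $\|\bar u-z\|$, so
\[
\limsup_{k\to\infty}\|h_k-\bar u\|\le2\inf_{z\in Z}\|\bar u-z\|=0.
\]
Finally, $u_k\to\bar u$ by \eqref{eq-near}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-counter}}\label{app-counter}

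\begin{proof}
Here $F(u)=|u|^{p-2}u$, $U^*=\{0\}$, $\mu=1$ and $\sigma^2=1/180$. Since $0\le p-2\le(p-1)/2$, we have $|F'|\le2+2|F|^{1/2}$. The mean value theorem gives Assumption~\ref{as-alpha} with $\alpha=1/2$.

Consider the event
\[
A_k=\big\{|\xi_0^1|\le1,\ \ \xi_0^2\le-\beta_0^{p-1}-(2M+4)B_k/\beta_0\big\}\in\mathcal F_0.
\]
By independence and the tail of $\xi$, there is $c>0$ such that $\mathbb P(A_k)\ge2cB_k^{-5/2}$ for all $k$. On $A_k$ we have $\gamma_0=\beta_0$ and $|F(u_0)|\le\beta_0^{p-1}$, so $h_1\ge(2M+4)B_k$.

By \eqref{eq-size} and Markov's inequality, the event $\sum_{t=1}^k|s_t|\le2MB_k$ has conditional probability at least $1/2$ given $\mathcal F_0$. Its intersection with $A_k$ therefore has probability at least $cB_k^{-5/2}$. On this intersection, $h_t\ge4B_k$ for $1\le t\le k+1$, and $u_t\ge3B_k$ for $1\le t\le k$. Since $u_0\ge-\beta_0$, we also have
\[
\bar u_k\ge3(B_k-\beta_0)-\beta_0^2/B_k\ge B_k\qquad\text{once }B_k\ge2\beta_0.
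\]
Both second moments are thus at least $B_k^2\cdot cB_k^{-5/2}=cB_k^{-1/2}$. This contradicts \eqref{eq-claim2}, where $B_k\asymp k^{1-q}$ and $2/p>1/2$. It also contradicts \eqref{eq-claim1}, where $B_k\asymp\log k$.

The stepsizes prescribed for \eqref{eq-claim1} are defined implicitly, so we check that they can be realized in this example. They are $\beta_k=2/(a(k+2))$ for the projection method and $\beta_k=2/(ak+2d)$ for the Korpelevich method. Here $d\ge4\mu$ depends only on the constants of $F$, $a=\mu\min\{1,1/(2(C_F+\sigma))\}$, and $C_F$ must bound $\E[|F(h_k)|]$ along the resulting run.

Take $p=2$ and $C_F=1/4$, so that $a=1$ and $\sum_k\beta_k^2\le4$. The two updates are, respectively,
\begin{align*}
h_{k+1}&=\big[(1-\gamma_k)h_k\big]-\gamma_k\xi_k^2,&&\gamma_k\le1,\\
h_{k+1}&=\big[(1-\gamma_k+\gamma_k^2)h_k+\gamma_k^2\xi_k^1\big]-\gamma_k\xi_k^2,&&\gamma_k\le1/4.
\end{align*}
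In each bracket the coefficients are nonnegative and sum to at most one. By convexity, the square of the bracket is at most $|h_k|^2+\beta_k^2|\xi_k^1|^2$. The cross term with $\xi_k^2$ has mean zero, so $\E[|h_{k+1}|^2]\le\E[|h_k|^2]+2\sigma^2\beta_k^2$. Hence $\E[|h_k|^2]\le8\sigma^2<1/16$, and $\E[|F(h_k)|]\le C_F$ as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-rate}}\label{app-rate}

\begin{proof}
The supermartingale \eqref{eq-super} satisfies $\E[X_k]\le X_0=R$. Thus $\E[\|h_k-z\|^2]\le R$ and $\sum_t\E[r_t]\le R/(2\mu)$. For $\alpha\le1/2$, relation \eqref{eq-segment} with $v=z$ gives $S\le G(z)+S/2+L^2\|u-z\|^2/2$. Therefore $G(u)\le2G(z)+L^2\|u-z\|^2$, and $\E[N_t]\le\E[G(h_t)]+\sigma\le H$.

Since $\beta_t=\sqrt{\gamma_t}\sqrt{\beta_tN_t}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq-cs}
\Big(\sum_{t=0}^k\beta_t\,\E[\dist^{p/2}(u_t,U^*)]\Big)^2\le\Big(\sum_{t=0}^k\E[r_t]\Big)\Big(\sum_{t=0}^k\beta_t\,\E[N_t]\Big)\le\frac{RHB_k}{2\mu}.
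\end{equation}
The set $U^*$ is convex. Indeed, if $u$ is a convex combination of two solutions, the same combination of the inequalities in Assumption~\ref{as-sharp} reads $0\ge\mu\dist^p(u,U^*)$, and $U^*$ is closed. Hence $\dist^{p/2}(\cdot,U^*)$ is convex for $p\ge2$. Dividing \eqref{eq-cs} by $B_k^2$ and applying Jensen's inequality gives $\E[\dist^{p/2}(\bar u_k,U^*)]\le Q_k^{1/2}$. The two cases follow because the $L^{p/2}$ norm dominates the $L^1$ norm for $p\ge2$ and the $L^2$ norm for $p\ge4$.
\end{proof}

\end{document}
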